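# Between Laplace and Gaussian: Asymptotically Optimal Noise for Approximate Differential Privacy under Symmetric Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Which noise should be added to a $d$-dimensional sum to make it $(\epsilon,\delta)$-differentially private, and can its coordinates be i.i.d.? We answer both questions for the mean squared error of a single release on datasets of unbounded size. We fix $\epsilon$ and let $d$ and $L=\log(1/\delta)$ tend to infinity at any relative rate. For every sensitivity norm invariant under permutations and sign changes, a variational formula over one-dimensional densities gives the least error of any mechanism, up to a factor $1+o(1)$. If $L/d\to0$, i.i.d. noise attains this error. For $\ell_\beta$ sensitivity with $1<\beta<\infty$, that condition is also necessary. This settles, in the stated limit, a question of Rinberg et al.

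For $1<\beta<2$ and $L/d\to0$, the least error per coordinate is $(c_\beta+o(1))(qL)^{2/q}/\epsilon^2$, where $q=\beta/(\beta-1)$ and $c_\beta$ is the value of an explicit convex program. Optimal symmetric i.i.d. noise then has a unique limiting shape. Its density decays as $\exp(-\Theta(|x|\log|x|))$, and every Generalized Gaussian mechanism loses at least a constant factor to it.

## 1 Introduction

Many private learning algorithms are built from one operation: clip each record's contribution in some norm, sum the contributions, and add noise. The usual choices are Laplace noise for the $\ell_1$ norm and Gaussian noise for the $\ell_2$ norm. Rinberg, Shumailov, Singhal, Cummings and Papernot [1] explored the range between them, pairing $\ell_\beta$ sensitivity with i.i.d. Generalized Gaussian (GG) noise of density proportional to $e^{-|x/\sigma|^\beta}$. Their experiments favored $\beta=2$. They closed by asking whether, for $1\le\beta<2$, one high-dimensional noise distribution could improve on sampling each coordinate independently.

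A search within one family cannot show whether a better mechanism lies outside it. We therefore optimize over all mechanisms, for every norm that treats coordinates symmetrically. Write $L=\log(1/\delta)$ and $q=\beta/(\beta-1)$. For unit $\ell_\beta$ sensitivity, fixed $\epsilon$, $L\to\infty$ and $L/d\to0$, the answer is as follows.

| Sensitivity | Least mean squared error per coordinate | Attained by i.i.d. noise that is |
|---|---|---|
| $\beta=1$ | $\sim 2/\epsilon^2$ | Laplace |
| $1<\beta<2$ | $\sim c_\beta(qL)^{2/q}/\epsilon^2$ | drawn from $p_\beta$ (Section 4) |
| $2\le\beta\le\infty$ | $\sim 2Ld^{1-2/\beta}/\epsilon^2$ | Gaussian |

So there is an optimal family between Laplace and Gaussian, and it is not the GG family: each $p_\beta$ has Poisson-type tails. When $d=O(L)$ and $1<\beta<\infty$, dependent noise beats all i.i.d. noise by a constant factor, and our formula still gives the optimal error.

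### 1.1 Related Work

The GG mechanism was studied by Liu [2], Ganesh and Zhao [3] and Vinterbo [4]. Zhang, Ould Haye and Zhao [5] optimize its shape under coordinatewise sensitivity. These works analyze or tune particular noise families. We do not use the reduction of $\ell_\beta$ accounting to a one-dimensional shift that is asserted in [1].

For scalar queries, optimal noise has been studied under pure privacy [6], approximate privacy [7] and many compositions [8]. In high dimension, geometric methods [9, 10, 11] determine the error up to constant or logarithmic factors. Steinke and Ullman [12] found the order of the dependence on $\delta$ for $\ell_\infty$ sensitivity. Bounds of this kind cannot distinguish noise shapes whose errors differ by a constant factor.

The closest sharp results concern $\ell_2$ sensitivity. Dong, Su and Zhang [13] combine a central limit theorem with the Cramér–Rao bound to show that Gaussian noise is optimal within a class of regular log-concave noises. Wei, Bienstock and Polychroniadou [14] prove optimality among all additive noises as $d\to\infty$. Their result holds at fixed small $\delta$, so it is finer than ours for that norm, but it relies on rotational symmetry. They, and earlier Joseph, Kulesza and Yu [15], find numerically that spherical noise improves on Gaussian noise in low dimension. We know of no earlier sharp constant for $1<\beta<2$, or for general symmetric norms, under approximate privacy.

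### 1.2 Our Contributions

All asymptotic statements concern mean squared error, with $\epsilon$ fixed and $d,L\to\infty$.

1. **A formula for the optimal error.** Theorem 2 gives the optimum over all mechanisms, and the optimum over i.i.d. noise, uniformly over symmetric norms. Its lower bound assumes no regularity of the mechanism.
2. **The optimal noise for $\ell_\beta$ sensitivity.** For $1<\beta<2$ and $L/d\to0$, Theorems 5 and 6 identify the optimal shape, prove that it is unique, determine its tails, and exclude all GG noise.
3. **When dependence helps.** Theorem 7 shows that i.i.d. noise is optimal for every symmetric norm when $L/d\to0$. For $\ell_\beta$ with $1<\beta<\infty$, it is optimal only then.

## 2 Preliminaries

### 2.1 Differential Privacy

A *symmetric body* $K\subset\mathbb R^d$ is the unit ball of a norm invariant under signed permutations of the coordinates. A dataset $D$ is a finite multiset of points of $K$, of any size, and $f(D)$ is its sum. Neighboring datasets differ by adding or removing one point. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(D)\in A]\le e^\epsilon\Pr[\mathcal M(D')\in A]+\delta$ for all neighbors $D,D'$ and Borel sets $A$. Throughout, $\epsilon>0$ and $0<\delta<1$.

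The *error* of $\mathcal M$ is $\sup_D\frac1d\mathbb E\|\mathcal M(D)-f(D)\|_2^2$. Let $\mathrm{OPT}$ be its infimum over all $(\epsilon,\delta)$-differentially private mechanisms.

**Definition 1.** A random vector $X$ is a *private noise* if $\Pr[X+v\in A]\le e^\epsilon\Pr[X\in A]+\delta$ for all $v\in K$ and Borel $A$. It is *invariant* if its law is invariant under signed permutations.

Adding a private noise protects every query whose neighboring differences lie in $K$. Let $\mathrm{IID}$ be the infimum of the error $\frac1d\mathbb E\|X\|_2^2$ over private noises with i.i.d. coordinates. The following is a version of the usual reduction to additive noise (cf. [16]), proved in Appendix A.

**Lemma 1.** $\mathrm{OPT}$ is the infimum of the error over invariant private noises. $\mathrm{IID}$ is unchanged if the marginal is required to be symmetric.

### 2.2 Score Profiles

The *score* of a random vector $X$ with density $p$ is $-\nabla p(X)/p(X)$. We describe symmetric log-concave densities on $\mathbb R$ by their scores in quantile coordinates, a standard device in isoperimetry [17].

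**Definition 2.** A *profile* is a nonincreasing integrable function $s:(0,1)\to[0,\infty)$ that is not almost everywhere zero. Put
$$W_s(u)=\int_0^u s,\qquad x_s(u)=\int_u^1\frac{dr}{W_s(r)},\qquad V(s)=\int_0^1x_s^2 .$$

Let $(\xi,U)$ be uniform on $\Omega=\{\pm1\}\times(0,1)$. Then $\xi x_s(U)$ has variance $V(s)$ and an absolutely continuous density $p_s$, given by $p_s(\pm x_s(u))=W_s(u)/2$. Differentiating shows that its score is $S=\xi s(U)$. For example, $s\equiv1$ gives the Laplace distribution.

We have $V(cs)=V(s)/c^2$. Since $u\|s\|_1\le W_s(u)\le\|s\|_1$,
$$\frac{1-u}{\|s\|_1}\le x_s(u)\le\frac{\log(1/u)}{\|s\|_1},\qquad \frac13\le V(s)\|s\|_1^2\le2. \tag{1}$$
By dominated convergence, $s\mapsto x_s$ is continuous from profiles in $L^1$ to $L^2$.

For an integer $J\le d/2$, the points $\lfloor jd/J\rfloor/d$ cut $(0,1)$ into $J$ *blocks*, each of length between $1/(2J)$ and $2/J$. A *block profile* is constant on each block.

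### 2.3 Tilts and Relative Entropy

A *tilt* is a bounded probability density $\rho$ on $\Omega$. Write
$$H(\rho)=\mathbb E[\rho\log\rho],\qquad m_s(\rho)=\mathbb E[\rho S],\qquad \bar\rho(u)=\tfrac12\big(\rho(1,u)+\rho(-1,u)\big).$$
Let $\Lambda_s(t)=\log\mathbb Ee^{tS}=\log\int_0^1\cosh(ts)$. Where this is finite, let $e_t=e^{tS-\Lambda_s(t)}$. We use Pinsker's inequality and three other standard facts [18].

- **(E1)** The relative entropy of a law with respect to a product measure is at least the sum of the relative entropies of its marginals. If the law has density at most $e^\ell$, this sum is at most $\ell$.
- **(E2)** $H(\rho)\ge t\,m_s(\rho)-\Lambda_s(t)$. If $\rho$ and $e_t$ give $S$ the same mean, then $H(\rho)=H(e_t)+D(\rho\|e_t)$.
- **(E3)** $H$ is convex, and $H(\rho)\le\mathbb E(\rho-1)^2$.

## 3 Optimal Mechanisms and Privacy Guarantees

### 3.1 The Optimal Error

Call tilts $\rho_1,\dots,\rho_d$ *balanced* if $\frac1d\sum_i\bar\rho_i\equiv1$. Define
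$$N_{\rm iid}(s;L)=\sup\Big\{\sum_{i=1}^dv_i\,m_s(\rho_i):\ v\in K,\ \sum_{i=1}^dH(\rho_i)\le L\Big\},$$
and let $N(s;L)$ be the same supremum restricted to balanced tilts. We omit the second argument when it is $\log(1/\delta)$. Mixing each tilt with the constant tilt $1$ shows that both quantities satisfy
$$N(s;aL)\le a\,N(s;L)\qquad(a\ge1). \tag{2}$$
Finally, put
$$\Psi=\inf_sV(s)N(s)^2,\qquad\Psi_{\rm iid}=\inf_sV(s)N_{\rm iid}(s)^2 .$$

**Theorem 2.** Fix $\epsilon>0$. As $\min(d,L)\to\infty$, uniformly over symmetric bodies $K\subset\mathbb R^d$,
$$\mathrm{OPT}=(1+o(1))\frac{\Psi}{\epsilon^2},\qquad\mathrm{IID}=(1+o(1))\frac{\Psi_{\rm iid}}{\epsilon^2}.$$

To first order, the privacy loss of a shift $v$ is its inner product with the score. An attacker may condition on an event of probability $\delta$, and so has $L$ nats with which to tilt the coordinates. Dependent noise can keep the multiset of score magnitudes fixed. The attacker can then only choose signs and rearrange magnitudes, which is the balance constraint.

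### 3.2 Mechanisms

> **Algorithm 1: I.i.d. noise**
>
> **Input:** profile $s$, scale $\sigma$, dataset $D$.
> 1. Draw $(\xi_i,U_i)$, $i\le d$, independently and uniformly from $\Omega$.
> 2. Output $f(D)+\sigma\,(\xi_ix_s(U_i))_{i\le d}$.

> **Algorithm 2: Dependent noise**
>
> **Input:** block profile $s$ with $J$ blocks, scale $\sigma$, dataset $D$.
> 1. Draw independent standard exponentials $E_1,\dots,E_d$. Set $A_i=\sum_{k\ge i}E_k/(dW_s(k/d))$.
> 2. Draw uniform signs $\xi_i$ and a uniform permutation $R$, independently.
> 3. Output $f(D)+\sigma\,(\xi_iA_{R_i})_{i\le d}$.

Algorithm 2 is a norm mechanism in the sense of Hardt and Talwar [9], for the sorted $\ell_1$ norm of [19]. Its density also appears as a prior in [20]. Here the norm depends on $\delta$ and is generally not the sensitivity norm.

**Proposition 3.** The following hold for all $d,\epsilon,\delta$ and symmetric bodies $K$.

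(a) Algorithm 1 is $(\epsilon,\delta)$-differentially private if $\sigma\epsilon\ge N_{\rm iid}(s;L+\epsilon)$. Its error is $\sigma^2V(s)$.

(b) Algorithm 2 is $(\epsilon,\delta)$-differentially private if $\sigma\epsilon\ge N(s;L+\epsilon+J\log(d+1))$. Its error is at most $\sigma^2V(s)\big(1+6\sqrt{(1+\log d)/d}\big)^2$.

The proof is in Appendix B.

### 3.3 The Lower Bound

The main step is to extract a profile from an arbitrary private noise.

**Proposition 4.** For each $\gamma\in(0,1/4)$ there is $n_0(\gamma,\epsilon)$ such that the following holds for all $d,L\ge n_0$ and all symmetric bodies. Let $X$ be an invariant private noise with error $\sigma^2<\infty$.

(a) Some profile satisfies $N(s)\le\epsilon/(1-3\gamma)$ and $V(s)\le(1+3\gamma)^2\sigma^2$.

(b) Suppose $X$ has i.i.d. coordinates, and let $z$ be the decreasing quantile function of $|X_1|$. Some profile satisfies $N_{\rm iid}(s)\le\epsilon/(1-3\gamma)$ and $\|(x_s-z)_+\|_2\le3\gamma\sigma$. In particular, $V(s)\le(1+3\gamma)^2\sigma^2$.

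We smooth $X$ slightly, and take the expected sorted score as the profile. Integration by parts against a vector field built from order statistics bounds $V(s)$. A change of measure turns any nearly optimal tilts into an attack, which bounds $N(s)$. Appendix C gives this proof and deduces Theorem 2.

## 4 Optimal Noise for $\ell_\beta$ Sensitivity

For $1<\beta<2$, define
$$c_\beta=\inf\Big\{V(s):\ \Lambda_s(t)\le t^\beta/\beta\ \text{ for all }t\ge0\Big\}. \tag{3}$$
In words, we minimize the variance subject to a bound on the moment generating function of the score. The same problem is solved by the Laplace density at $\beta=1$ and by the Gaussian density at $\beta=2$.

**Theorem 5.** Let $1<\beta<2$. Problem (3) is convex and has a unique minimizer $s=s_\beta$. There are finitely many $0<t_1<\dots<t_k$ at which the constraint is tight, and weights $a_j>0$, such that
$$\sum_{j=1}^ka_j\sinh\big(t_js(u)\big)=\int_u^1\frac{2\int_0^rx_s}{W_s(r)^2}\,dr. \tag{4}$$
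The density $p_\beta:=p_{s_\beta}$ is positive on $\mathbb R$, and $-\log p_\beta(x)\sim(2/t_k)\,|x|\log|x|$ as $|x|\to\infty$.

**Theorem 6.** Fix $\epsilon>0$ and $\beta$, and let $K$ be the unit $\ell_\beta$ ball. Let $L\to\infty$ with $L/d\to0$.

(a) If $1<\beta<2$, then $\mathrm{OPT}\sim c_\beta(qL)^{2/q}/\epsilon^2$. This is attained by i.i.d. noise from $p_\beta$ at scale $(q(L+\epsilon))^{1/q}/\epsilon$, which is private for all $d,\epsilon,\delta$.

(b) Let $1<\beta<2$. If private noises $X$ with symmetric i.i.d. coordinates have error $(1+o(1))\mathrm{OPT}$, then the law of $\epsilon X_1/(qL)^{1/q}$ converges to $p_\beta$ in quadratic Wasserstein distance. Private GG noises, with any shapes in $[1,\infty)$ and any scales, have $\liminf\text{error}/\mathrm{OPT}>1$.

(c) If $2\le\beta\le\infty$, then $\mathrm{OPT}\sim2Ld^{1-2/\beta}/\epsilon^2$, attained by Gaussian noise. If $\beta=1$, then $\mathrm{OPT}\sim2/\epsilon^2$, attained by Laplace noise. The last statement needs only $d,L\to\infty$.

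Both theorems are proved in Appendix D.

## 5 Independent versus Dependent Noise

**Theorem 7.** Fix $\epsilon>0$ and let $d,L\to\infty$.

(a) If $L/d\to0$, then $\mathrm{IID}/\mathrm{OPT}\to1$, uniformly over symmetric bodies.

(b) Let $K$ be the unit $\ell_\beta$ ball, with $1<\beta<\infty$ fixed. If $\liminf L/d>0$, then $\liminf\mathrm{IID}/\mathrm{OPT}>1$.

When $L\ll d$, the attacker cannot noticeably change the average distribution of score magnitudes, so fixing that distribution gains nothing. When $L$ is at least a constant multiple of $d$, fixing it gives a constant-factor gain. The proof is in Appendix E.

Together with Theorem 6(c), this answers the closing question of [1] in our limit. For $\beta=1$, dependence never improves the leading constant. For $1<\beta<2$, it does so exactly along sequences with $d=O(\log(1/\delta))$.

## 6 Conclusion

We have determined the asymptotically optimal mean squared error of one private sum, for every symmetric sensitivity norm. When the dimension is much larger than $\log(1/\delta)$, the search for optimal noise reduces to one-dimensional densities.

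These results are consistent with the good performance of Gaussian noise in the composition experiments of [1]. Consider $T$ nonadaptive releases with additive noise, each of unit $\ell_\beta$ sensitivity, where $1\le\beta\le2$, $L\to\infty$ and $L/T\to0$. The $T$ copies of one coordinate can shift by any vector in $[-1,1]^T$. Theorem 6(c) therefore forces error at least $(2-o(1))TL/\epsilon^2$. Gaussian noise attains this, since the total Euclidean sensitivity is $\sqrt T$.

We have not treated subsampling or bounded dataset size. We also have no closed form for $c_\beta$ and no estimate of the convergence rate, so the size of the gain at a given practical $\delta$ remains open.

## References

[1] R. Rinberg, I. Shumailov, V. Singhal, R. Cummings, N. Papernot. Beyond Laplace and Gaussian: Exploring the Generalized Gaussian mechanism for private machine learning. arXiv:2506.12553.

[2] F. Liu. Generalized Gaussian mechanism for differential privacy. *IEEE TKDE*, 2019.

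[3] A. Ganesh, J. Zhao. Privately answering counting queries with Generalized Gaussian mechanisms. arXiv:2010.01457.

[4] S. Vinterbo. Differential privacy for symmetric log-concave mechanisms. arXiv:2202.11393.

[5] X. Zhang, M. Ould Haye, Y. Q. Zhao. Scale analysis and shape selection for the Generalized Gaussian mechanism under approximate differential privacy. arXiv:2608.31138.

[6] Q. Geng, P. Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186.

[7] Q. Geng, W. Ding, R. Guo, S. Kumar. Privacy and utility tradeoff in approximate differential privacy. arXiv:1810.00877.

[8] W. Alghamdi, S. Asoodeh, F. Calmon, O. Kosut, L. Sankar, F. Wei. Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime. *ISIT*, 2022.

[9] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[10] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.

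[11] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[12] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

[13] J. Dong, W. Su, L. Zhang. A central limit theorem for differentially private query answering. arXiv:2103.08721.

[14] Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. *ICML*, 2026. arXiv:2606.08681.

[15] M. Joseph, A. Kulesza, A. Yu. Approximate differential privacy of the $\ell_2$ mechanism. arXiv:2502.15929.

[16] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

[17] S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.*, 1996.

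[18] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[19] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, E. Candès. SLOPE: Adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015.

[20] A. Sepehri. The Bayesian SLOPE. Preprint, 2016.

[21] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.

[22] D. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

## Appendix A: Reductions

### A.1 Proof of Lemma 1

Let $\mathcal M$ be private with finite error, and let $v_1,v_2,\dots$ be distinct and dense in $K$. Form $D_n$ by including each of $v_1,\dots,v_n$ with an independent uniform multiplicity in $\{1,\dots,n\}$. Put $X_n=\mathcal M(D_n)-f(D_n)$.

For $j\le n$, adding $v_j$ changes the law of $D_n$ by $1/n$ in total variation. Hence, for continuous $\phi:\mathbb R^d\to[0,1]$,
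$$\mathbb E\phi(X_n+v_j)\le\mathbb E\phi\big(\mathcal M(D_n\cup\{v_j\})-f(D_n)\big)+\tfrac1n\le e^\epsilon\,\mathbb E\phi(X_n)+\delta+\tfrac1n .$$
The second moments are bounded, so a subsequence converges weakly to some $X$ with error at most that of $\mathcal M$. The inequality passes to the limit. It extends to all $v\in K$ by continuity, and to Borel sets by regularity of measures. So $X$ is private.

Privacy is preserved by mixtures and by signed permutations. Applying a uniform signed permutation therefore gives an invariant private noise with the same error. For i.i.d. noise, apply independent signs. ∎

### A.2 Block Profiles

Let $\hat s$ be the average of $s$ over each block. The *label* of $(\xi,U)$ is its sign together with its block. A *block tilt* depends only on the label, so it satisfies $\rho\le4J$ and $\bar\rho\le2J$. Constants $C_J,c_J>0$ depend only on $J$.

**Lemma 8.** (a) $N(\hat s)\le N(s)$. For a block profile, the supremum defining $N$ is attained by block tilts. The same holds for $N_{\rm iid}$.

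(b) $x_s\le x_{\hat s}$ and $\|x_{\hat s}-x_s\|_2\le10J^{-1/2}\|x_s\|_2$.

*Proof.* (a) Let $\hat\rho$ be the conditional expectation of $\rho$ given the label. This preserves balance and does not increase $H$. Also $m_{\hat s}(\rho)=m_{\hat s}(\hat\rho)=m_s(\hat\rho)$. Block tilts form a compact set.

(b) Normalize $\|s\|_1=1$ and put $h=2/J$. The function $W_{\hat s}$ linearly interpolates the concave increasing function $W_s$. Thus
$$W_s(r)\ge W_{\hat s}(r)\ge W_s((r-h)_+)\ge(1-h/r)W_s(r).$$
Since $W_{\hat s}(r)\ge r$, we get $0\le1/W_{\hat s}-1/W_s\le\min(1/r,h/r^2)$. By Minkowski's inequality,
$$\|x_{\hat s}-x_s\|_2\le\int_0^1\sqrt r\,\min(1/r,h/r^2)\,dr\le4\sqrt h .$$
Finally, $\|x_s\|_2\ge3^{-1/2}$ by (1). ∎

### A.3 Rebalancing

**Lemma 9.** Let $\rho_i$ be block tilts and $0<\gamma<1$. Suppose $g=\sum_i(\bar\rho_i-1)$ satisfies $\|g\|_\infty\le b\le\gamma d$. Then there are balanced block tilts $\rho_i'$ with
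$$m_s(\rho_i')=(1-\gamma)m_s(\rho_i),\qquad\sum_iH(\rho_i')\le(1-\gamma)\sum_iH(\rho_i)+\frac{b^2}{\gamma d}.$$

*Proof.* The function $r=1-(1-\gamma)g/(\gamma d)$ is a tilt that does not depend on $\xi$. So $m_s(r)=0$, and $H(r)\le b^2/(\gamma d)^2$ by (E3). Take $\rho_i'=(1-\gamma)\rho_i+\gamma r$ and use convexity. ∎

**Lemma 10.** Every block profile satisfies $N(s)\ge(1-C_J\sqrt{L/d})\,N_{\rm iid}(s)$. Consequently $\Psi_{\rm iid}/\Psi\to1$, uniformly in $K$, when $d\to\infty$ and $L/d\to0$.

*Proof.* Normalize $\|s\|_\infty=1$. In the supremum defining $N_{\rm iid}$, mixing slightly with $1$ lets us assume that all means lie in $(-1,1)$. By (E2), we may then use only tilts of the form $e_t$.

For $|\tau|\le1$ we have $e_\tau\ge e^{-2}$, so $\Lambda_s''(\tau)\ge e^{-2}\mathbb ES^2\ge e^{-2}/(2J)$. Therefore
$$H(e_t)=\int_0^{|t|}\tau\Lambda_s''(\tau)\,d\tau\ge c_J\min(t^2,1).$$
Also $\bar e_t=\cosh(ts)/\int\cosh(ts)$, so $\|\bar e_t-1\|_\infty\le\min(\cosh t-1,2J)\le C_JH(e_t)$, with $C_J\ge1$.

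Put $b=C_JL$ and $\gamma=C_J\sqrt{L/d}$. If $\gamma\ge1$, there is nothing to prove. Otherwise Lemma 9 applies, and $b^2/(\gamma d)=\gamma L$, so the new tilts have total entropy at most $L$. This proves the first claim.

The second claim follows from $\Psi\le\Psi_{\rm iid}$ and Lemma 8, taking the limit at fixed $J$ and then letting $J\to\infty$. ∎

## Appendix B: Privacy Proofs

**Lemma 11.** Let $X$ have a density $p$ with integrable weak gradient, and score $\Sigma$. Suppose $\mathbb E[\langle v,\Sigma\rangle\mid B]\le\epsilon$ for every $v\in K$ and every event $B$ of probability at least $e^{-\epsilon}\delta$. Then $X$ is private.

*Proof.* The function $g(t)=\Pr[X+tv\in A]=\int_Ap(y-tv)\,dy$ is absolutely continuous, with
$$g'(t)=\mathbb E\big[\langle v,\Sigma\rangle\,\mathbf 1\{X+tv\in A\}\big].$$
So $\log\max(g,e^{-\epsilon}\delta)$ has derivative at most $\epsilon$ almost everywhere. Hence $g(1)\le\max(e^\epsilon g(0),\delta)$. ∎

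*Proof of Proposition 3.* We bound the conditional means by Csiszár's conditioning argument [21]. Let $\Pr[B]\ge e^{-L-\epsilon}$.

(a) The score is $(\xi_is(U_i)/\sigma)_i$. Given $B$, the marginal densities $\rho_i$ of $(\xi_i,U_i)$ are bounded, and $\sum_iH(\rho_i)\le L+\epsilon$ by (E1). Thus $\mathbb E[\langle v,\Sigma\rangle\mid B]\le N_{\rm iid}(s;L+\epsilon)/\sigma$. Apply Lemma 11.

(b) Let $w_i$ be the value of $s$ on $((i-1)/d,i/d)$. Write $|x|_{(1)}\ge\dots\ge|x|_{(d)}$ for the sorted magnitudes, and put $|x|_{(d+1)}=0$. Since
$$\sum_iw_i|x|_{(i)}=\sum_kdW_s(k/d)\big(|x|_{(k)}-|x|_{(k+1)}\big),$$
the noise has density proportional to $\exp(-\sum_iw_i|x|_{(i)}/\sigma)$. Its score is $(\xi_iw_{R_i}/\sigma)_i$.

Label coordinate $i$ by $\xi_i$ and the block containing $((R_i-1)/d,R_i/d)$. These labels are distributed as i.i.d. labels conditioned on every block count equaling its mean. That event has probability at least $(d+1)^{-J}$ [18, Theorem 11.1.4]. Given $B$, the label marginals are therefore balanced block tilts, with total entropy at most $L+\epsilon+J\log(d+1)$ by (E1). Lemma 11 gives privacy.

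For the error, use $dW_s(k/d)\ge k\|s\|_1$ to get
$$\mathbb EA_i\le x_s(i/d)+\frac1{i\|s\|_1},\qquad\operatorname{Var}A_i\le\frac2{i\|s\|_1^2}.$$
So $(\mathbb EA_i^2)^{1/2}\le x_s(i/d)+3/(\sqrt i\,\|s\|_1)$. Minkowski's inequality over $i$, together with (1), gives the stated bound. ∎

## Appendix C: The Lower Bound

For $M\ge1$ and an integrable random variable $A$, define the conditional value at risk
$$\mathrm{CV}_M(A)=\sup\{\mathbb E[\Phi A]:\ 0\le\Phi\le M,\ \mathbb E\Phi=1\}.$$
It is convex and positively homogeneous. Replacing $\Phi$ by a conditional expectation shows that it depends only on the law of $A$, and that $\mathrm{CV}_M(\mathbb E[A\mid\mathcal G])\le\mathrm{CV}_M(A)$.

### C.1 Privacy Bounds the Smoothed Score

Let $X$ be an invariant private noise with finite error. Let $Y=X+Z$, with $Z\sim\mathcal N(0,\tau^2I)$ independent of $X$. Then $Y$ is private, has a smooth positive density, and has score $\Sigma=\mathbb E[Z\mid Y]/\tau^2$.

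**Lemma 12.** For all $v\in K$,
$$\mathrm{CV}_M(\langle v,\Sigma\rangle)\le\epsilon+\delta M+\frac{\|v\|_2^2}{2\tau^2}.$$

*Proof.* Let $0\le\Phi\le M$ with $\mathbb E\Phi(Y)=1$. Privacy, the Gaussian change of measure and Jensen's inequality give
$$e^\epsilon+\delta M\ \ge\ \mathbb E\Phi(Y+v)=\mathbb E\Big[\Phi(Y)\,e^{\langle v,Z\rangle/\tau^2-\|v\|_2^2/(2\tau^2)}\Big]\ \ge\ \exp\Big(\mathbb E[\Phi(Y)\langle v,\Sigma\rangle]-\frac{\|v\|_2^2}{2\tau^2}\Big).$$
Take logarithms. ∎

### C.2 Extracting a Profile

Let $(\xi_i,U_i)$ be i.i.d. uniform on $\Omega$, and let $R_i$ be the rank of $U_i$ in increasing order. For a block profile $s$ with values $w_i$ as in Appendix B, define the random vectors
$$S^{\rm iid}(s)=(\xi_is(U_i))_i,\qquad S^{\rm perm}(s)=(\xi_iw_{R_i})_i .$$

**Lemma 13.** (a) Let $y(u)=\mathbb E|Y|_{(\lceil du\rceil)}$. There is a block profile $\hat s$ such that, for all $v$ and $M$,
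$$\mathrm{CV}_M(\langle v,S^{\rm perm}(\hat s)\rangle)\le\mathrm{CV}_M(\langle v,\Sigma\rangle),\qquad\|(x_{\hat s}-y)_+\|_2\le(10J^{-1/2}+\eta_d)\|x_{\hat s}\|_2 .$$
Here $\eta_d\to0$ depends only on $d$.

(b) If $X$ has i.i.d. coordinates, the same holds with $S^{\rm iid}$ in place of $S^{\rm perm}$, and with $y$ the decreasing quantile function of $|Y_1|$.

*Proof.* (a) Let $\Sigma^*$ list the magnitudes of $\Sigma$ in decreasing order, and put $w=\mathbb E\Sigma^*$. Let $s$ equal $w_i$ on $((i-1)/d,i/d)$, and let $\hat w$ be the vector of values of $\hat s$.

By invariance, $\Sigma$ has the law of $g\Sigma^*$, where $g$ is an independent uniform signed permutation. We have $gw=\mathbb E[g\Sigma^*\mid g]$, and $\hat w$ is an average of permutations of $w$. Also $g\hat w$ has the law of $S^{\rm perm}(\hat s)$. The properties of $\mathrm{CV}_M$ give the first inequality.

For the second, put $m=\lceil\sqrt d\rceil$ and $y_k=\mathbb E|Y|_{(k)}$, with $y_{d+1}=0$. Fix $m\le k\le d$ and $h>0$. For $x\in\mathbb R^d$, let $a=|x|_{(k+1)}$ and $b=|x|_{(k+1-m)}$, and define
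$$\Xi_i(x)=\operatorname{sgn}(x_i)\,\frac{\min\{(|x_i|-a)_+,\ b-a\}}{b-a+h}.$$
This vector field is bounded and Lipschitz. It has at most $k$ nonzero entries, each of magnitude at most $1$.

Almost everywhere, $\partial_i\Xi_i=1/(b-a+h)$ for the $m-1$ coordinates with $a<|x_i|<b$. The derivative $\partial_i\Xi_i$ is nonnegative for the coordinate with $|x_i|=b$, and zero for the rest. Integration by parts and Jensen's inequality give
$$dW_s(k/d)=\sum_{i\le k}w_i\ \ge\ \mathbb E\langle\Xi(Y),\Sigma\rangle=\mathbb E\operatorname{div}\Xi(Y)\ \ge\ \frac{m-1}{y_{k+1-m}-y_{k+1}+h}.$$
In particular, $s\neq0$. Let $h\to0$. For $m\le i\le d$, telescoping gives
$$x_s(i/d)\le\sum_{k=i}^d\frac1{dW_s(k/d)}\le\frac1{m-1}\sum_{l=i+1-m}^{i}y_l\le\frac m{m-1}\,y_{i+1-m}.$$
Extend $x_s$ by zero beyond $1$. Then $y(u)\ge(1-1/m)\,x_s(u+m/d)$. Moreover,
$$0\le x_s(u)-x_s(u+m/d)\le\log\big(1+\tfrac m{du}\big)/\|s\|_1 .$$
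The logarithm tends to $0$ in $L^2(0,1)$. By (1), $\|(x_s-y)_+\|_2\le\eta_d\|x_s\|_2$ with $\eta_d\to0$. Now apply Lemma 8(b).

(b) Let $s$ be the decreasing quantile function of $|\Sigma_1|$. Then $\Sigma$ has the law of $(\xi_is(U_i))_i$, and conditioning on the labels gives the first inequality. The density of $|Y_1|$ at $y(u)$ equals
$$\mathbb E\big[\operatorname{sgn}(Y_1)\Sigma_1\,\mathbf 1\{|Y_1|>y(u)\}\big]\le W_s(u).$$
So $-y'\ge1/W_s$, and hence $y\ge x_s$. Apply Lemma 8(b). ∎

### C.3 Turning Tilts into an Attack

The next lemma is a change of measure in the style of Cramér's theorem. It is uniform in $K$, and the shift it produces is small in Euclidean norm.

**Lemma 14.** Fix $J$ and $\gamma\in(0,1/4)$. Put $k=\lfloor\sqrt{\min(d,L)}\rfloor$ and $M=2e^{(1-\gamma/2)L}$. Suppose $d,L$ are large enough in terms of $J,\gamma$. Then for every symmetric body $K$ and block profile $s$, some $v\in K$ satisfies
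$$\|v\|_2\,\|s\|_1\le N(s)/\sqrt k,\qquad\mathrm{CV}_M(\langle v,S^{\rm perm}(s)\rangle)\ge(1-2\gamma)N(s).$$
The same holds with $N_{\rm iid}$ and $S^{\rm iid}$.

*Proof.* Normalize $\|s\|_\infty=1$, so that $\|s\|_1\ge1/(2J)$. Write $N$ for the relevant supremum, and take $v$ and block tilts $\rho_i$ attaining it. By reflecting and permuting, assume $v_1\ge\dots\ge v_d\ge0$.

*Step 1: flatten the shift.* Replace $v_1,\dots,v_k$ by their mean. The new vector lies in $K$, by symmetry and convexity. Replace $\rho_1,\dots,\rho_k$ by the uniform density on $\{+1\}\times(\text{first block})$. This tilt has $m_s=1$, so the objective does not decrease. The total entropy grows by at most $k\log(4J)$.

In the balanced case, restore balance by Lemma 9 with $b=2Jk$. In the i.i.d. case, replace each $\rho_i$ by $(1-\gamma)\rho_i+\gamma$. In both cases we now have
$$\sum_iv_im_s(\rho_i)\ge(1-\gamma)N,\qquad\sum_iH(\rho_i)\le(1-\gamma+o(1))L .$$

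The largest $k$ entries of $v$ are equal, so $\theta=\sqrt k\,v/\|v\|_2$ has entries in $[0,1]$. The tilts $1+\theta_i\xi$ are balanced and have total entropy at most $k\le L$. Using them in the definition of $N$ gives $\sqrt k\,\|v\|_2\|s\|_1\le N$. This is the first claim. It implies $\|v\|_2\le2JN/\sqrt k=o(N)$.

*Step 2: change measure.* Let $Q$ have density $\prod_i\rho_i$ on $\Omega^d$. On $[0,4J]$ we have $z\log^2z\le C_J(z\log z-z+1)$. Hence, under $Q$, the sum $\sum_i\log\rho_i$ has mean at most $(1-\gamma+o(1))L$ and variance at most $C_JL$. By Chebyshev's inequality, the event
$$B=\Big\{\prod_i\rho_i\le e^{(1-\gamma/2)L}\Big\}$$
has $Q(B)\ge1/2$. So $Q(\cdot\mid B)$ has density at most $M$.

Put $A=\langle v,S^{\rm iid}(s)\rangle$. Then $\mathbb E_QA\ge(1-\gamma)N$ and $\operatorname{Var}_QA\le\|v\|_2^2$. Thus
$$\mathrm{CV}_M(A)\ge\mathbb E_Q[A\mid B]\ge(1-\gamma)N-2\|v\|_2 .$$
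This proves the i.i.d. case.

*Step 3: pass to ranks.* Let $n_j$ count the $U_i$ in block $j$, and let $d_j$ be $d$ times the length of that block. Put $\Delta=\sum_j|n_j-d_j|$. Balance gives $\mathbb E_Qn_j=d_j$, so $\mathbb E_Q\Delta\le J\sqrt d$.

The partial sums of $(n_j)$ and $(d_j)$ differ by at most $\Delta/2$. So at most $\Delta$ of the $n_j$ indices in block $j$ receive a rank belonging to another block. Given all labels, these $n_j$ indices are in uniformly random order. Each is therefore misplaced with conditional probability at most
$$\min(1,\Delta/n_j)\le\frac{2\Delta}{n_j+\Delta}\le\frac{2\Delta}{d_j}\le\frac{4J\Delta}d .$$
With $A'=\langle v,S^{\rm perm}(s)\rangle$, it follows that $\mathbb E_Q|A-A'|\le4J^2\|v\|_1/\sqrt d\le4J^2\|v\|_2$. Hence
$$\mathrm{CV}_M(A')\ge(1-\gamma)N-(2+8J^2)\|v\|_2\ge(1-2\gamma)N .\qquad∎$$

### C.4 Proofs of Proposition 4 and Theorem 2

*Proof of Proposition 4.* Take $\tau=\gamma\sigma$, and fix $J$ with $10J^{-1/2}<\gamma$. Let $s$ be the block profile from the relevant part of Lemma 13. In both parts $\|y\|_2\le(1+\gamma)\sigma$, and for large $d$ we have $\|(x_s-y)_+\|_2\le\gamma\|x_s\|_2$. Therefore
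$$\|x_s\|_2\le\frac{1+\gamma}{1-\gamma}\,\sigma\le(1+3\gamma)\sigma\le2\sigma .$$
In part (b), rearrangement is an $L^2$ contraction, so $\|y-z\|_2\le\gamma\sigma$. This gives $\|(x_s-z)_+\|_2\le3\gamma\sigma$.

It remains to bound $N$, meaning $N(s)$ in (a) and $N_{\rm iid}(s)$ in (b). By (1), $1/\|s\|_1\le4\sigma$. So the vector of Lemma 14 has $\|v\|_2\le4\sigma N/\sqrt k$. Apply Lemmas 12 and 13 to $cv\in K$, where $c=\min(1,3\epsilon/N)$:
$$(1-2\gamma)\min(N,3\epsilon)\le\epsilon+2e^{-\gamma L/2}+\frac{72\epsilon^2}{\gamma^2k}=\epsilon+o(1).$$
Since $3(1-2\gamma)>3/2$, this forces $N\le\epsilon/(1-3\gamma)$ once $d,L\ge n_0(\gamma,\epsilon)$. ∎

*Proof of Theorem 2.* Lemma 1 and Proposition 4 give both lower bounds, since $\gamma$ is arbitrary. Proposition 3(a) and (2) give $\mathrm{IID}\le(1+\epsilon/L)^2\Psi_{\rm iid}/\epsilon^2$.

It remains to bound $\mathrm{OPT}$ from above. If $L<\sqrt d$, use $\mathrm{OPT}\le\mathrm{IID}$ and Lemma 10. If $L\ge\sqrt d$, then $J\log(d+1)=o(L)$ for fixed $J$. Proposition 3(b), (2) and Lemma 8 give
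$$\mathrm{OPT}\le(1+o(1))(1+10J^{-1/2})^2\,\Psi/\epsilon^2 .$$
Let $J\to\infty$. None of the error terms depends on $K$. ∎

## Appendix D: Proofs for $\ell_\beta$ Sensitivity

For the $\ell_\beta$ ball, the supremum over $v$ in $N$ and $N_{\rm iid}$ is the $\ell_q$ norm of $(m_s(\rho_i))_i$. We also use the following compactness criterion.

**(C)** Suppose $V(s_n)$ is bounded, and $\limsup_nW_{s_n}(u)$ is finite and tends to $0$ as $u\to0$. Then a subsequence of $s_n$ converges in $L^1$ to a profile.

Indeed, $s_n(u)\le W_{s_n}(u)/u$, so Helly's theorem gives a pointwise limit along a subsequence. The hypothesis controls the mass near $0$, and the limit is nonzero by (1).

To verify the hypothesis we use the uniform tilt $\rho^u$ on $\{+1\}\times(0,u)$. It has $m_s(\rho^u)=W_s(u)/u$ and $H(\rho^u)=\log(2/u)$.

### D.1 Proof of Theorem 5

Constants $c,C>0$ in this proof depend only on $\beta$.

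*Existence and uniqueness.* The profile $s\equiv1$ is feasible, since $\tanh t\le t^{\beta-1}$. Thus $c_\beta\le2$. The constraint at $t=1$ gives $\int\cosh s\le e$, and so $s(u)\le\log(2e/u)$. By (C), Fatou's lemma and continuity of $V$, a minimizer exists.

The constraints $\int\cosh(ts)\le e^{t^\beta/\beta}$ are convex in $s$. Each $x_s(u)$ is nonnegative and convex in $s$, and $x_s$ determines $s$. So $V$ is strictly convex, and the minimizer is unique.

*A truncated problem.* Fix $t^*\ge1$, and impose the constraints only on $[0,t^*]$. A minimizer $s$ exists as above. It has $V(s)\le2$, so $c\le\|s\|_1\le C$. It also minimizes over nonnegative functions that need not be monotone, with $V$ defined by the same formula. This is because decreasing rearrangement preserves the constraints and can only increase $W_s$.

For $t\le1$ we have $\Lambda_s(t)\le t^2\int(\cosh s-1)\le2t^2$. So every tight constraint with $t>0$ has $t\ge t_0:=(2\beta)^{-1/(2-\beta)}$.

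We use the Lagrange multiplier theorem [22, §8.3, Theorem 1] in the following form. Suppose a real convex function on a convex set is minimized subject to a convex constraint $\mathcal G\le0$ with values in $C[0,t^*]$, and some point makes $\mathcal G$ strictly negative. Then there is a finite nonnegative measure $\nu_0$ such that the minimizer also minimizes the objective plus $\int\mathcal G\,d\nu_0$, and this integral vanishes at the minimizer.

Apply this on the set of nonnegative $s$ with $V(s)<\infty$ and $\int\cosh(t^*s)<\infty$, with
$$\mathcal G(s)(t)=t^{-\beta}\Big(\int\cosh(ts)-e^{t^\beta/\beta}\Big),\qquad\mathcal G(s)(0)=-1/\beta .$$
The constant $1/2$ is strictly feasible. The measure $\nu(dt)=t^{1-\beta}\nu_0(dt)$ is supported on tight constraints in $[t_0,t^*]$. Put $\psi(z)=\int\sinh(tz)\,\nu(dt)$, and let $G(u)$ be the right side of (4).

For bounded $h$ we have $|W_h|\le C\|h\|_\infty W_s$. Dominated convergence and Fubini's theorem then show that the derivative of $V$ in direction $h$ is $-\int hG$. Nonnegative variations give $\psi(s)\ge G>0$ almost everywhere, so $\nu\ne0$ and $s>0$. Two-sided variations on the sets $\{s>1/n\}$ then give
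$$\psi(s(u))=G(u). \tag{5}$$
We take the continuous version of $s$, so that (5) holds everywhere.

*Removing the truncation.* By (1) and $cu\le W_s(u)\le C$, we have $G(u)\le C\log^2(e/u)$ and $G(1/2)\ge c$. Also $s(1/2)\le C$, and $\psi(z+a)\ge e^{t_0a}\psi(z)$ for $a,z\ge0$. Hence (5) implies
$$s(u)\le C\log\log(e^e/u), \tag{6}$$
with $C$ independent of $t^*$. Consequently
$$e^{\Lambda_s(t)}\le\int_0^1\big(e+\log(1/u)\big)^{Ct}\,du\le e^e\,\Gamma(Ct+1).$$
Since $\beta>1$, the right side is less than $e^{t^\beta/\beta}$ for all $t$ beyond a threshold depending only on $\beta$. Choose $t^*$ beyond that threshold. Then $s$ is feasible for (3), so $s=s_\beta$.

The function $\Lambda_s(t)-t^\beta/\beta$ is analytic on $(0,\infty)$ and not identically zero. It has finitely many zeros in $[t_0,t^*]$. So $\nu$ has finite support $t_1<\dots<t_k$, and (5) is (4).

*Tails.* Put $\lambda=\log(1/u)\to\infty$. By (6), $cu\le W_s(u)\le Cu\log\lambda$. Integrating gives $x_s(u)=\lambda^{1+o(1)}$, so $p_\beta$ has full support. Integrating again, using $\int_0^rx_s\ge rx_s(r)$ for the lower bound, gives $G(u)=\lambda^{2+o(1)}$.

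Since $\log\psi(z)\sim t_kz$, equation (5) gives $s(u)\sim(2/t_k)\log x_s(u)$. That is, $-p_\beta'(x)/p_\beta(x)\sim(2/t_k)\log x$ as $x\to\infty$. One more integration finishes the proof. ∎

### D.2 Proof of Theorem 6

*Parts (a) and (b).* For $s=s_\beta$, optimizing over $t$ in (E2) gives $|m_s(\rho)|^q\le qH(\rho)$. So $N_{\rm iid}(s_\beta;L+\epsilon)\le(q(L+\epsilon))^{1/q}$. Proposition 3(a) gives the privacy claim and the upper bound.

For the converse, put $a_n=(qL)^{1/q}/\epsilon$ along the given sequence. Consider private symmetric i.i.d. noises with errors $\sigma_n^2=O(a_n^2)$, and let $z_n$ be the decreasing quantile function of $|X_1|/a_n$. Apply Proposition 4(b) with $\gamma\to0$ slowly, and multiply the resulting profiles by $a_n$. We obtain profiles $s_n$ with
$$N_{\rm iid}(s_n)^q\le(1+o(1))\,qL,\qquad\|(x_{s_n}-z_n)_+\|_2\to0 .$$

Fix a tilt $\rho\not\equiv1$. Use it on $\lfloor L/H(\rho)\rfloor$ coordinates, which is possible because $L/d\to0$, and use the constant tilt on the rest. This gives
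$$\limsup_n|m_{s_n}(\rho)|^q\le qH(\rho).$$
Taking $\rho=\rho^u$ verifies (C). So every subsequence has a further subsequence on which $s_n\to s$ in $L^1$. The limit satisfies $|m_s(\rho)|^q\le qH(\rho)$ for every tilt.

By Young's inequality, $t\,m_s(\rho)-H(\rho)\le t^\beta/\beta$. Take $\rho\propto e^{tS}\mathbf 1\{|S|\le b\}$ and let $b\to\infty$. This gives $\Lambda_s(t)\le t^\beta/\beta$, so $s$ is feasible for (3).

Since $\|(x_s-z_n)_+\|_2\to0$, we conclude that
$$\liminf\sigma_n^2/a_n^2=\liminf\|z_n\|_2^2\ge V(s)\ge c_\beta .$$
Theorem 2 and Lemma 10 give $\mathrm{OPT}\sim\mathrm{IID}$. This proves (a).

If $\sigma_n^2/a_n^2\to c_\beta$, uniqueness forces $s=s_\beta$. Then $\|z_n\|_2\to\|x_s\|_2$ and $\liminf\langle z_n,x_s\rangle\ge\|x_s\|_2^2$. So $z_n\to x_s$ in $L^2$, which gives the Wasserstein convergence.

A weak limit of unit-variance GG laws with shapes in $[1,\infty)$ is GG or uniform. By its tails, $p_\beta$ is neither. So no subsequence of GG noises is asymptotically optimal, which proves (b).

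*Part (c), $\beta\ge2$.* The Gaussian profile has $V=1$ and $\Lambda_s(t)=t^2/2$. By (E2),
$$N_{\rm iid}\le\sqrt{2L}\,\max_{v\in K}\|v\|_2=\sqrt{2L}\,d^{1/2-1/\beta}.$$

Conversely, fix $J$ and a block profile with $\|s\|_\infty=1$. Use $v=d^{-1/\beta}(1,\dots,1)$ and the balanced tilts $\rho_i=1+tS$. As $t\to0$, we have $H(\rho_i)=(1+o(1))t^2\|s\|_2^2/2$. So we may take $t=(1-o(1))\sqrt{2L/d}/\|s\|_2$, which gives
$$N(s)\ge(1-o(1))\sqrt{2L}\,d^{1/2-1/\beta}\|s\|_2 ,$$
uniformly over block profiles. Fubini's theorem gives $\int sx_s=1$, so $V(s)\|s\|_2^2\ge1$. This is the Cramér–Rao bound, used in the same role in [13]. Apply Lemma 8, let $J\to\infty$, and use Theorem 2.

*Part (c), $\beta=1$.* Laplace noise has error $2/\epsilon^2$. For the converse, fix $k$. On $k$ coordinates, use the uniform tilts on the sets $\{+1\}\times((j-1)/k,j/k)$, and use the constant tilt elsewhere. These tilts are balanced, with total entropy $k\log(2k)\le L$. So $N(s)\ge kW_s(1/k)$.

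If $N(s)=1$, concavity gives $W_s(r)\le r$ for $r\ge1/k$. Hence $\Psi\ge\int_{1/k}^1\log^2u\,du$, which tends to $2$ as $k\to\infty$. ∎

## Appendix E: Proof of Theorem 7

Part (a) follows from Theorem 2 and Lemma 10.

For (b), pass to a subsequence that realizes $\liminf\Psi_{\rm iid}/\Psi$ and has $L/d\to\ell\in(0,\infty]$. A *mixture* is a finite family of tilts $\rho_k$ with probability weights $\pi_k$. Define
$$F_{\rm iid}(s,\ell)=\sup\Big\{\sum_k\pi_k|m_s(\rho_k)|^q:\ \sum_k\pi_kH(\rho_k)\le\ell\Big\}.$$
Let $F(s,\ell)$ be the same supremum restricted to $\sum_k\pi_k\bar\rho_k\equiv1$. Both are concave and nondecreasing in $\ell$. We have
$$N(s)^q\le d\,F(s,L/d),\qquad F(s,\ell)\le\|s\|_q^q,\qquad F_{\rm iid}(s,\infty)=\|s\|_\infty^q ,$$
where the middle bound follows from Jensen's inequality and balance.

*A limiting i.i.d. optimizer.* Choose profiles $s_n$ that attain $\Psi_{\rm iid}$ up to a factor $1+o(1)$, normalized by $N_{\rm iid}(s_n)=d^{1/q}$. Comparison with $s\equiv1$ gives $V(s_n)\le2+o(1)$.

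Given a mixture with average entropy below $\ell$, use $\rho_k$ on $\lfloor\pi_kd\rfloor$ coordinates. This gives $\limsup_n\sum_k\pi_k|m_{s_n}(\rho_k)|^q\le1$. A mixture of $\rho^u$ and $1$ then gives
$$\limsup_nW_{s_n}(u)=O\big(u\log^{1/q}(2/u)\big).$$
By (C), along a further subsequence $s_n\to s$ in $L^1$, with
$$F_{\rm iid}(s,\ell)\le1,\qquad\Psi_{\rm iid}/d^{2/q}\to V(s),\qquad s(u)=O\big(\log^{1/q}(2/u)\big).$$
Since $q>1$, $\Lambda_s$ is finite everywhere. Every profile $s'\in L^q$ satisfies $\limsup\Psi/d^{2/q}\le V(s')F(s',\ell)^{2/q}$. By Theorem 2, it therefore suffices to find $s'$ with
$$V(s')F(s',\ell)^{2/q}<V(s)F_{\rm iid}(s,\ell)^{2/q}. \tag{7}$$

*Case 1: $s$ is not constant.* We show that $s'=s$ works. Put $A=F_{\rm iid}(s,\ell)>0$. If $A=\|s\|_\infty^q$, then $F(s,\ell)\le\|s\|_q^q<A$. Otherwise $\ell<\infty$, and concavity makes $F_{\rm iid}(s,\cdot)$ strictly increasing on $[0,\ell]$.

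Take a balanced mixture with average entropy at most $\ell$ and value above $A/2$. Write $m_k=m_s(\rho_k)$. After mixing each tilt slightly with $1$, we may assume $|m_k|<\|s\|_\infty$. Then $m_k=\Lambda_s'(t_k)$ for some $t_k$.

Let $g(t)=\int_0^{1/2}\bar e_t-\frac12$. Since $s$ is nonincreasing and not constant, $g(t)>0$ for $t\ne0$. Also $g$ is nondecreasing in $|t|$, because $\cosh(t'z)/\cosh(tz)$ increases in $z\ge0$ when $t'>t\ge0$. By (E2), Pinsker's inequality for the event $\{U<1/2\}$, Jensen's inequality and balance,
$$\sum_k\pi_k\big(H(\rho_k)-H(e_{t_k})\big)\ \ge\ 2\Big(\sum_k\pi_kg(t_k)\Big)^2. \tag{8}$$

Balance also gives $\sum_k\pi_k|m_k|^{2q}\le\|s\|_{2q}^{2q}<\infty$. By the Paley–Zygmund inequality, the indices with $|m_k|^q\ge A/4$ have total weight bounded away from zero. On those indices, $|t_k|$ is bounded away from zero. So the right side of (8) is at least some $c\in(0,\ell)$ that does not depend on the mixture.

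The densities $e_{t_k}$ thus achieve the same value with average entropy at most $\ell-c$. Their normalized truncations are tilts, and converge to them in mean and entropy. Hence
$$F(s,\ell)\le\max\{A/2,\ F_{\rm iid}(s,\ell-c/2)\}<A .$$

*Case 2: $s$ is constant.* Inequality (7) is scale invariant, so take $s\equiv1$. Let $\chi$ equal $1$ on $(0,1/2)$ and $-1$ on $(1/2,1)$. Put $s_\theta=1+\theta\chi$ for small $\theta>0$. Then $W_{s_\theta}(u)=u+\theta\min(u,1-u)$, so $V(s_\theta)\le V(1)-c\theta$ for some $c>0$.

Let $\varphi(\ell)=F_{\rm iid}(1,\ell)^{1/q}$. This function is concave and nondecreasing, with supremum $1$. To obtain (7) with $s'=s_\theta$, it suffices to show that
$$F(s_\theta,\ell)^{1/q}\le\varphi(\ell)+o(\theta).$$
If $\varphi(\ell)=1$, this follows from $\|s_\theta\|_q=1+O(\theta^2)$. Otherwise $\ell<\infty$, and concavity gives $c'>0$ with $\varphi(\ell-a)\le\varphi(\ell)-c'a$ for $0\le a\le\ell$.

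The score of $s_\theta$ is $\xi+\theta\zeta$, where $\zeta=\xi\chi(U)$ is a uniform sign independent of $\xi$. Given a mixture with average entropy at most $\ell$, put $a=\frac12\sum_k\pi_k(\mathbb E[\rho_k\zeta])^2$. By (E1) and Pinsker's inequality, its $\xi$-marginals have average entropy at most $\ell-a$. With $r=\max(q,2)$, Minkowski's inequality gives
$$\Big(\sum_k\pi_k|m_{s_\theta}(\rho_k)|^q\Big)^{1/q}\le\varphi(\ell-a)+\theta(2a)^{1/r}\le\varphi(\ell)-c'a+\theta(2a)^{1/r}.$$
The supremum of the right side over $a\ge0$ is $\varphi(\ell)+O(\theta^{r/(r-1)})=\varphi(\ell)+o(\theta)$. This proves (7), and with it the theorem. ∎
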